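# Recovering Proper Equilibria of Imperfect Information Games by Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the recovery theorem for two-player zero-sum games. Any number of lost subtrees can be recovered independently, in polynomial time, from two stored values for each way the opponent can enter a subtree. Exploitability never rises. If the original strategy belonged to a proper equilibrium, so does the recovered one, and the two earn the same payoff against every opponent. We also show that properness is the only admissible and invariant way to make recovery from off-path values safe, and that recovery is NP-hard for sequential, quasi-perfect and perfect equilibria.

## Introduction

This paper asks how much of a strategy can be rebuilt after most of it has been thrown away. Decomposition methods save memory by keeping a strategy only near the top of the game and recomputing each subtree when it is needed. The main theorem of (Jackson 2014) asserts that one lost subtree of an equilibrium can be recovered by solving a game little larger than that subtree. Other methods (e.g., (Burch, Johanson, and Bowling 2014), (Moravčík et al. 2016), (Brown and Sandholm 2017)) handle many subtrees without increasing exploitability.

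These guarantees concern the worst case only. A recovered strategy may give away what the original would have won from an opponent's mistakes. Equilibrium refinements address this weakness, and (Kubíček, Lisý, and Sandholm 2026) applies one to the auxiliary game used for recovery. To our knowledge, no earlier method preserves perfection or properness in the *full* game.

We give a method that preserves proper equilibrium. Its guarantee is a single inequality (Theorem 1). At one end, the inequality is the usual statement that recovery is safe. At the other, it says that the lost strategy is recovered up to payoff equivalence.

Two further theorems explain the role of properness. Jackson's algorithm, after a necessary correction, is safe on many subtrees at once if its games are solved for proper strategies. No other admissible and invariant choice of solutions has this property (Theorem 2). For four other standard refinements, recovering even one subtree is NP-hard (Theorem 3).

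All games below are finite, two-player and zero-sum, with perfect recall.

## Extensive Games

A game $\Gamma$ has histories $H$, terminal histories $Z$, and a payoff function $u$ that player 1 maximizes. Its value is $V$. We describe recovery for player 1 and call player 2 the opponent. Exchanging the players and negating $u$ gives the other half of the equilibrium.

We write $\sigma,\tau$ for strategies of player 1. When convexity is needed, we represent them by realization plans, which form a polytope on which payoffs are linear (Koller, Megiddo, and von Stengel 1996). The opponent's pure strategies form a set $S$. The *payoff vector* of $\sigma$ is $(u(\sigma,s))_{s\in S}$, and its *exploitability* is $V-\min_s u(\sigma,s)$. A strategy is *optimal* if its exploitability is zero.

**Definition 1.** *A **lexicographic problem** consists of a nonempty compact convex set $C$ and a finite family of affine functions on $C$, called **columns**. A point is **lexicographically optimal** if its list of column values, sorted in nondecreasing order, is lexicographically largest.*

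**Definition 2.** *A point $x'$ **improves** $x$ **at level** $t$ if $f(x')\ge f(x)$ for every column $f$ with $f(x)\le t$, with strict inequality for at least one of these columns. The **grade** $\gamma(x)$ is the least level at which some point of $C$ improves $x$, or $\infty$ if there is none.*

A game is a lexicographic problem with columns $u(\cdot,s)$. We call its lexicographically optimal strategies *proper*. They are the strategies selected by the procedure of (Dresher 1961). A pair of strategies is a proper equilibrium of the normal form (Myerson 1978) exactly when each is proper in this sense (van Damme 1991; Potters and Tijs 1992). Every proper equilibrium is realization equivalent to a quasi-perfect, and hence sequential, equilibrium (van Damme 1984).

Lemma 1 in the first appendix shows that all proper strategies have the same payoff vector $u^*$, and that

$$\gamma(\sigma)\ge t\iff \min\{u(\sigma,s),t\}=\min\{u^*(s),t\}\ \text{ for all } s\in S. \tag{1}$$

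The grade therefore puts all strategies on one scale. For $\epsilon\ge0$, grade at least $V-\epsilon$ means exploitability at most $\epsilon$. For $\delta>0$, grade at least $V+\delta$ means that the strategy profits from each mistake as a proper strategy would, with the profit counted up to $\delta$. Infinite grade means proper.

## Recovery Problem

A *subtree* is a set $T\subseteq H$ that is closed under extending histories and contains every information set that it meets. Its *roots* are the histories in $T$ with no proper prefix in $T$.

We start with a strategy $\sigma$ and disjoint subtrees $T_1,\dots,T_m$. The part $\sigma_k$ of $\sigma$ inside each $T_k$ is lost, and a few values are kept in its place. We must compute replacements $x_k$, each without seeing the others. Their *expansion* is the strategy that follows $x_k$ in $T_k$ and $\sigma$ elsewhere.

The usual requirement is that the expansion be no more exploitable than $\sigma$. We make the stronger demand that its grade be no lower.

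## Approaches to Decomposition

### Path Games

Building on strategy grafting (Waugh, Bard, and Bowling 2009), Jackson's recovery game keeps one subtree and the path leading to it. Player 1 is fixed outside the subtree. Each move off the path ends the game with its expected payoff under the given equilibrium profile. Theorem 2 of (Jackson 2014) states that any solution of this game expands to an equilibrium strategy.

That statement needs a correction. Suppose the opponent chooses Out, for payoff $0$, or one of $L$ and $R$. After $L$ or $R$, a fair coin is tossed.

- On tails, play enters $T$. Player 1 guesses between $L$ and $R$, receiving $1$ if right and $-1$ if wrong.
- On heads, the opponent selects the payoff, from $\{-1,3\}$ after $L$ and from $\{1,3\}$ after $R$.

If player 1 guesses $L$ with probability $p$, his worst-case payoff is $p-1$. So only $p=1$ is optimal. It forms an equilibrium with the opponent strategy that plays Out and selects $3$ at both unreached nodes. Both off-path values after heads are then $3$, and every $p$ solves the recovery game. Exchanging the two sets of payoffs leaves the recovery game unchanged but makes only $p=0$ optimal, so no tie-breaking rule can help. The gap in the original proof is that its inequality (25) is asserted for reachable information sets and then applied to children that may be unreachable.

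The remedy is to use counterfactual best-response values, as in (Burch, Johanson, and Bowling 2014). Let $\beta$ be a pure opponent strategy, built by backward induction, that takes an action of least counterfactual value against $\sigma$ at every information set.

**Definition 3.** *An opponent information set is **relevant** to $T$ if it contains a history in $T$ or a prefix of one. The **path game** for $\sigma$ and $T$ is obtained from $\Gamma$ by replacing two kinds of moves with chance moves: player 1's moves outside $T$, which follow $\sigma$, and the opponent's moves at irrelevant information sets, which follow $\beta$.*

Branches containing only chance moves may be collapsed to terminal payoffs. When no opponent information set straddles the path, this is Jackson's game with off-path values taken from $\beta$.

A second difficulty remains, as observed in (Brown and Sandholm 2017). If the opponent concedes some value on the way to several subtrees, each of their path games may hand that same value back.

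### Gadget Games

The method of (Burch, Johanson, and Bowling 2014) stores the opponent's best-response values at the roots. It solves a small "gadget" game whose solutions let none of these values get better for her. The maxmargin gadget (Moravčík et al. 2016) maximizes the least improvement for player 1. Reach subgame solving (Brown and Sandholm 2017) also accounts for the value the opponent has conceded, called a gift, and divides it among subtrees to stay safe.

The closest recent work is (Kubíček, Lisý, and Sandholm 2026). It shows that solutions of one gadget can differ greatly in quality, and selects a form of sequential equilibrium of the gadget. Its guarantee in the full game still concerns best-response values, as does the multiplayer guarantee of (Li and Huang 2026). In another direction, (Sokota et al. 2023) makes subgame solutions consistent by regularizing the game, at the price of an approximate equilibrium.

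### The Nucleolus

Proper strategies are the matrix-game analogue of the nucleolus (Potters and Tijs 1992), and we borrow several ideas from that subject. The test by improvements in Definition 2 is a form of the criterion of (Kohlberg 1971). The principle that a lexicographic optimum remains optimal in a suitably reduced problem is the reduced game property (Sobolev 1975; Maschler, Potters, and Tijs 1992). Our uniqueness proof adapts Sobolev's device of embedding a problem in a symmetric one.

Polynomial-time algorithms for proper strategies of a whole zero-sum game appear in (Miltersen and Sørensen 2008) and (Zhang et al. 2026).

## Our Approach

### Application to the Recovery Problem

The *entry* of a root of $T_k$ is the opponent's sequence of information sets and actions leading to it. Let $R_k$ be the set of these entries. We treat entries of different subtrees as distinct even when the sequences coincide.

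By perfect recall, each opponent information set in $T_k$ lies below exactly one entry. A *continuation* $b$ for $r$ chooses an action at every such information set below $r$. For $s\in S$, let $s_r$ be its continuation for $r$. Let $s(r)$ be $1$ if $s$ takes all the actions in $r$, and $0$ otherwise.

For a root $h$, let $\pi(h)$ be the product of the probabilities that chance and $\sigma$ assign to the moves leading to $h$. These numbers come from the surviving part of $\sigma$. For a strategy $x$ of player 1 inside $T_k$, put

$$f_r(x,b)=\sum_{h\text{ with entry }r}\pi(h)\,\mathbb E[u\mid h,x,b].$$

We store two values for each $r\in R_k$:

$$v(r)=\min_b f_r(\sigma_k,b),\qquad w(r)=\min_{s:\,s(r)=1}u(\sigma,s). \tag{2}$$

The first is the usual counterfactual best-response value. The second is the best the opponent can do in the full game if she commits to $r$. Up to a common constant, it is the entire gift along $r$, neither normalized nor divided.

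**Definition 4.** *In the **recovery game** $G_k$, the opponent first chooses $r\in R_k$. Chance selects a root $h$ with entry $r$ with probability $\pi(h)/p_r$, where $p_r$ is the sum of $\pi$ over these roots. (Any distribution will do if $p_r=0$.) Play continues in $T_k$ with the original information sets, and a terminal history $z$ pays $w(r)-v(r)+p_ru(z)$.*

This game has $|T_k|+|R_k|+1$ histories. Its columns are

$$\varphi_{r,b}(x)=w(r)-v(r)+f_r(x,b). \tag{3}$$

The $k$th *local problem* is the lexicographic problem with these columns on the set

$$C_k=\{x: f_r(x,b)\ge v(r)\text{ for all }r\in R_k\text{ and all }b\}. \tag{4}$$

The constraints in (4) are those of Burch, Johanson, and Bowling, and $\sigma_k$ satisfies them. Our algorithm returns a lexicographic optimum of each local problem.

**Theorem 1.** *Let $\sigma$ be any strategy and let $T_1,\dots,T_m$ be disjoint subtrees. Let $x_k\in C_k$ have grade $\gamma_k$ in the $k$th local problem, and let $\tau$ be the expansion. Then*

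$$\gamma(\tau)\ \ge\ \min\{\gamma(\sigma),\gamma_1,\dots,\gamma_m\}.$$

*In particular, if every $x_k$ is lexicographically optimal, then $\gamma(\tau)\ge\gamma(\sigma)$, and:*

1. *$\tau$ is no more exploitable than $\sigma$;*
2. *if $\sigma$ is proper, then $\tau$ is proper and $u(\tau,s)=u(\sigma,s)$ for every $s\in S$.*

*For rational data, a lexicographically optimal $x_k$ can be computed in time polynomial in the encoding length of $T_k$, its root probabilities and its stored values.*

The first appendix proves the inequality, and the second proves the running time.

### Decomposition

The theorem places no condition on $\sigma$. In particular, $\sigma$ may come from a coarse abstraction, provided that (2) is evaluated in the game in which the guarantee is wanted. The method can also be applied repeatedly as play moves down the tree.

**Corollary 1.** *After computing a lexicographically optimal $x_k$, discard its parts in disjoint smaller subtrees. Recover those parts by the same method, with $G_k$ as the full game, and continue to any depth. The final expansion has grade at least $\gamma(\sigma)$.*

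### The Choice of Solver

The path game uses nothing from the lost subtree and has no constraints like (4). We now determine how it must be solved if independent recovery is to be safe.

Let $\Pi(\Gamma)\subseteq\mathbb R^S$ be the polytope of payoff vectors of $\Gamma$. A *solver* $\Phi$ assigns to every game a nonempty set of optimal strategies for player 1.

**Definition 5.** *A solver is*

- ***admissible** if it never selects a weakly dominated strategy;*
- ***invariant** if the following holds whenever $\rho:S'\to S$ is onto and $\Pi(\Gamma')=\{p\circ\rho:p\in\Pi(\Gamma)\}$: a strategy is in $\Phi(\Gamma')$ exactly when its payoff vector is $p\circ\rho$ for the payoff vector $p$ of some member of $\Phi(\Gamma)$;*
- ***safe** if, for every game $\Gamma$, every $\sigma\in\Phi(\Gamma)$ and all disjoint subtrees, any strategies that $\Phi$ selects in the corresponding path games have an optimal expansion.*

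Invariance says that the solver looks only at attainable payoffs, and ignores renaming or duplication of the opponent's pure strategies. Safety asks only that the expansion be a Nash equilibrium strategy.

**Theorem 2.** *The solver that selects all proper strategies is admissible, invariant and safe. Its expansions have the same payoff vector as the original strategy. Conversely, every admissible, invariant and safe solver selects exactly the proper strategies in every game with rational payoffs and chance probabilities.*

The proof is in the third appendix.

### Other Refinements

One might expect refinements weaker than properness to be easier to recover. The opposite holds, because the surviving strategy can commit a player to a decision that is hard to justify.

**Theorem 3.** *Fix one of these concepts: sequential, quasi-perfect, extensive-form perfect, or normal-form perfect equilibrium. Suppose we are given a whole game, one subtree, and the part outside that subtree of an equilibrium of the chosen kind. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always completes it to an equilibrium of the same kind. This holds for subtrees with three roots, even if the algorithm also receives the values (2) for both players and $O(\log|H|)$ bits of arbitrary advice.*

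The proof is in the fourth appendix.

## Comparison to Gadget Games

The values $v$ alone cannot give the conclusion of Theorem 1. Let the opponent again choose Out, for payoff $0$, or one of $L$ and $R$, followed by a fair coin. Heads pays $g_L$ or $g_R$ respectively. Tails enters $T$, where the opponent may stop for payoff $0$. If she goes on, player 1 guesses between $L$ and $R$, receiving $3$ if right and $1$ if wrong.

If he guesses $L$ with probability $p$, the nonconstant columns are

$$(g_L+1+2p)/2\qquad\text{and}\qquad(g_R+3-2p)/2.$$

The unique proper strategy is $p=1$ for $(g_L,g_R)=(1,3)$, and $p=0$ for $(3,1)$. Yet the subtree, both players' equilibrium reach probabilities, and the counterfactual values at the roots agree in the two games. Any method that uses only these data fails to preserve properness in one of them. This covers the resolving and maxmargin gadgets, including their sequential refinement with a prior taken from the original profile. The reach gadgets do see the gifts, but their margins do not depend on $p$ here, so every $p$ solves them.

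## Implementation

The stored values can be found with a linear number of arithmetic operations. A backward pass computes the opponent's unnormalized counterfactual best-response values, which give $v$. A forward pass gives $w$. For the empty sequence, $w$ is the best-response value of the whole game. Appending action $a$ at information set $J$ adds the value of $a$ at $J$ minus the value of $J$.

Our solver for the local problems uses exact arithmetic and the ellipsoid method, and we make no claim that it matches CFR in practical speed. Theorem 1 permits any other solver that respects (4), with a guarantee determined by the lowest local grade it attains.

## Appendix One: Proof for Our Approach

**Lemma 1.** *Every lexicographic problem has a lexicographic optimum $x^*$. For all $x\in C$ and $t\in\mathbb R\cup\{\infty\}$, we have $\gamma(x)\ge t$ if and only if $\min\{f(x),t\}=\min\{f(x^*),t\}$ for every column $f$. In particular, the lexicographic optima are the points of infinite grade, and they all have the same column values.*

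*Proof.* The sorted list is continuous in $x$, so its entries can be maximized one after another on compact sets. This gives $x^*$.

Suppose $x'$ improves $x^*$ at some level. Among the columns on which they differ, let $t_0$ be the least value at $x^*$. Those having this value must be larger at $x'$. After a small step from $x^*$ toward $x'$, all the differing columns exceed $t_0$ and the others are unchanged. The sorted list then has the same entries below $t_0$ and fewer entries equal to $t_0$. This contradicts optimality, so $\gamma(x^*)=\infty$.

Now take any $x$, and let $D$ be the set of columns with $f(x)\ne f(x^*)$. If $D$ is empty, then $\gamma(x)=\infty$ and we are done. Otherwise put

$$t_0=\min_{f\in D}\min\{f(x),f(x^*)\}.$$

The truncated values agree exactly when $t\le t_0$, so we must show that $\gamma(x)=t_0$.

If some $f\in D$ had $f(x^*)=t_0$, then $x$ would improve $x^*$ at level $t_0$. Hence every $f\in D$ has $f(x^*)>t_0$, and some $f\in D$ has $f(x)=t_0$. So $x^*$ improves $x$ at level $t_0$. For $t<t_0$, the same columns have value at most $t$ at $x$ and at $x^*$, and their values agree. An improvement of $x$ at level $t$ would therefore improve $x^*$, which is impossible. □

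Group the terminal histories by subtree and entry. For the expansion $\tau$ of any $x_1,\dots,x_m$, this gives

$$u(\tau,s)=u_0(s)+\sum_{k}\sum_{r\in R_k}s(r)\,f_r(x_k,s_r), \tag{5}$$

where $u_0$ is the contribution of terminal histories outside all the subtrees. Both $u_0(s)$ and the indicators $s(r)$ depend only on the opponent's choices outside the subtrees. The continuations $s_r$ involve disjoint collections of information sets, so they can be varied independently of those choices and of each other.

**Lemma 2.** *Let $r\in R_k$.*

1. *For every continuation $b$, $\ \varphi_{r,b}(\sigma_k)=\min\{u(\sigma,s):s(r)=1,\ s_r=b\}$.*
2. *If $x_l\in C_l$ for every $l$ and $s(r)=1$, then $u(\tau,s)\ge\varphi_{r,s_r}(x_k)$.*

*Proof.* With $r'$ ranging over the entries of all subtrees, let

$$\kappa=\min_{s:\,s(r)=1}\Big[u_0(s)+\sum_{r'\ne r}s(r')v(r')\Big].$$

Apply (5) to $\sigma$ and minimize over the other continuations. The minimum in part 1 is then seen to be $\kappa+f_r(\sigma_k,b)$. Minimizing over $b$ as well gives $w(r)=\kappa+v(r)$, which proves part 1.

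For part 2, the constraints (4) bound the term of each $r'\ne r$ in (5) from below by $s(r')v(r')$. Hence $u(\tau,s)\ge\kappa+f_r(x_k,s_r)=\varphi_{r,s_r}(x_k)$. □

**Lemma 3.** *The grade of $\sigma_k$ is at least $\gamma(\sigma)$, both in the game $G_k$ and in the $k$th local problem.*

*Proof.* Restricting to $C_k$ only removes possible improvements, so it suffices to treat $G_k$. Suppose $x$ improves $\sigma_k$ there at level $t$. Let $\sigma'$ be $\sigma$ with $\sigma_k$ replaced by $x$. By (3) and (5),

$$u(\sigma',s)-u(\sigma,s)=\sum_{r\in R_k}s(r)\big[\varphi_{r,s_r}(x)-\varphi_{r,s_r}(\sigma_k)\big]. \tag{6}$$

If $u(\sigma,s)\le t$, Lemma 2 gives $\varphi_{r,s_r}(\sigma_k)\le t$ whenever $s(r)=1$. Every term in (6) is then nonnegative.

Some column has $\varphi_{r,b}(\sigma_k)\le t$ and $\varphi_{r,b}(x)>\varphi_{r,b}(\sigma_k)$. Choose $s$ attaining the minimum in Lemma 2 for this column. Then $u(\sigma,s)\le t$ and (6) is positive. So $\sigma'$ improves $\sigma$ at level $t$, and $t\ge\gamma(\sigma)$. □

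*Proof of the inequality in Theorem 1.* Let $t=\min\{\gamma(\sigma),\gamma_1,\dots,\gamma_m\}$. By Lemma 3, both $\sigma_k$ and $x_k$ have grade at least $t$ in the $k$th local problem. Lemma 1 gives

$$\min\{\varphi_{r,b}(x_k),t\}=\min\{\varphi_{r,b}(\sigma_k),t\}\quad\text{for all }k,\ r\in R_k,\ b. \tag{7}$$

Fix $s\in S$. There are two cases.

Suppose $\varphi_{r,s_r}(\sigma_k)<t$ for every $k$ and every $r\in R_k$ with $s(r)=1$. By (7), no term of (5) changes when $\sigma$ is replaced by $\tau$. So $u(\tau,s)=u(\sigma,s)$.

Otherwise some such entry has $\varphi_{r,s_r}(\sigma_k)\ge t$. By (7), also $\varphi_{r,s_r}(x_k)\ge t$. The two parts of Lemma 2 give $u(\sigma,s)\ge t$ and $u(\tau,s)\ge t$.

In both cases $\min\{u(\tau,s),t\}=\min\{u(\sigma,s),t\}$. Since $\gamma(\sigma)\ge t$, (1) gives $\gamma(\tau)\ge t$. The two numbered conclusions follow from (1), taken at $\min_su(\sigma,s)$ and at $\infty$. □

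*Proof of Corollary 1.* We show by induction on the depth that the final strategies lie in the sets $C_k$ and that their expansion has grade at least $t=\gamma(\sigma)$. Depth one is Theorem 1.

Let $x_k$ be the first optimum computed for $T_k$. By (7) and Lemmas 1 and 3, it has grade at least $t$ in the game $G_k$. Let $x_k'$ result from the deeper recoveries. The induction hypothesis, applied to $G_k$, shows that $x_k'$ also has grade at least $t$ in $G_k$.

Given $(r,b)$, obtain $\tilde b$ from $b$ by replacing its continuations in the smaller subtrees with best responses to $x_k$. By induction, $x_k'$ satisfies the constraints (4) of those subtrees. So (5), applied in $G_k$, gives

$$\varphi_{r,b}(x_k')\ge\varphi_{r,\tilde b}(x_k)\ge w(r).$$

Thus $x_k'\in C_k$, and its grade in the local problem is at least $t$. Theorem 1 now applies to $x_1',\dots,x_m'$. □

## Appendix Two: Proof of the Running Time

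There may be exponentially many columns. We combine the usual sequence of linear programs with separation by dynamic programming, an approach used for the nucleolus in (Könemann and Toth 2020).

We rely on the following result (Grötschel, Lovász, and Schrijver 1988, Sections 6.4–6.5). Suppose a rational polyhedron is given by a separation oracle and has a description whose inequalities each have encoding length at most $L$. Then linear optimization over it, and computation of its affine hull, take oracle time polynomial in $L$ and the dimension.

**The procedure.** Put $C^0=C_k$. In round $j\ge1$, let $N_j$ be the set of columns that are not constant on $C^{j-1}$. If $N_j$ is empty, return any point of $C^{j-1}$. Otherwise put

$$t_j=\max_{x\in C^{j-1}}\min_{\varphi\in N_j}\varphi(x),\qquad C^j=\{x\in C^{j-1}:\varphi(x)\ge t_j\text{ for all }\varphi\in N_j\}.$$

Some member of $N_j$ equals $t_j$ throughout $C^j$, since otherwise an average of points of $C^j$ would do better than $t_j$. So the dimension falls in every round, and there are $O(|T_k|)$ rounds.

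A lexicographic optimum $x^*$ is never removed. If $x^*\in C^{j-1}\setminus C^j$, any point of $C^j$ would improve it at level $\min_{\varphi\in N_j}\varphi(x^*)$. All columns are constant on the last set, so the output is lexicographically optimal.

**Size of the numbers.** Each column and each constraint of $C_k$ has polynomial encoding length. The vector $(t_1,\dots,t_j)$ is the lexicographic maximum of $\theta$ over

$$\{(x,\theta):x\in C_k,\ \varphi(x)\ge\theta_i\text{ for all }i\le j\text{ and }\varphi\in N_i\}.$$

The maximizers form a nonempty bounded face, which contains a vertex. The displayed inequalities do not involve any $t_i$. Hence a single polynomial bounds the encoding lengths of all the $t_i$.

**Separation.** A best-response computation separates over (4). To separate over the inequalities indexed by $N_j$, we need a member of $N_j$ of least value at a given point $x$. Compute and keep a basis for the directions of the affine hull of $C^{j-1}$. Extend $f_r(\cdot,b)$ linearly from realization plans. Then $\varphi_{r,b}\in N_j$ exactly when $f_r(\delta,b)\ne0$ for some basis vector $\delta$. It suffices, for each $r$ and $\delta$, to minimize the *cost* $f_r(x,b)$ subject to the *label* $f_r(\delta,b)$ being nonzero.

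Cost and label are sums over the terminal histories consistent with $b$. Partial continuations are built from the bottom up by two operations. At an information set, take the union of the options for its actions. After an opponent sequence, combine one option from each immediately following information set. Their costs and labels add, together with those of the terminal histories having that sequence.

From each set of options, retain a cheapest one, and a cheapest one whose label differs from it, if any. For every forbidden label, these include a cheapest option that avoids it whenever one exists. Unions clearly preserve this property. So does combining two sets: with one option fixed, a forbidden total forbids just one label for the other, so each option in turn can be replaced by a retained one. We combine sets two at a time and prune after each step. At the top we forbid the label $0$.

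This is a polynomial-time separation oracle, and the proof of Theorem 1 is complete. □

## Appendix Three: Proof for the Choice of Solver

**The proper solver.** A strategy that weakly dominates another improves it at every sufficiently high level. Improvements depend only on payoff vectors and are unaffected by duplicating columns. So Lemma 1 shows that the proper solver is admissible and invariant.

Let $\sigma$ be proper, and fix a subtree $T_k$. For $s\in S$, let $\bar s$ follow $s$ at the relevant information sets and $\beta$ elsewhere. By perfect recall, every opponent information set that follows an irrelevant one is irrelevant. The construction of $\beta$ therefore gives $u(\sigma,\bar s)\le u(\sigma,s)$.

Write $\sigma[x]$ for $\sigma$ with $\sigma_k$ replaced by $x$. The columns of the path game are $x\mapsto u(\sigma[x],\bar s)$. The right side of (6) involves only relevant information sets, so

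$$u(\sigma[x],s)-u(\sigma,s)=u(\sigma[x],\bar s)-u(\sigma,\bar s). \tag{8}$$

Suppose $x$ improves $\sigma_k$ at level $t$ in the path game. Whenever $u(\sigma,s)\le t$, we have $u(\sigma,\bar s)\le t$, so (8) is nonnegative. It is positive for some such $s$ with $s=\bar s$. Then $\sigma[x]$ improves $\sigma$, a contradiction.

So $\sigma_k$ is proper in the path game. By Lemma 1, (8) vanishes for every proper strategy $x$ of that game. By (5), the payoff changes from different subtrees add. The expansion therefore has the payoff vector of $\sigma$.

**The converse.** Let $\Phi$ be admissible, invariant and safe. Every polytope $P$ is the payoff polytope of a matrix game, and by invariance $\Phi$ selects a well-defined set $\Phi(P)\subseteq P$. Call a point of $P$ *optimal* if its least coordinate is as large as possible. The next lemma shows that independent recovery can multiply a deviation by any positive integer.

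**Lemma 4.** *Let $Q\subseteq\mathbb R^S$ and $P\subseteq\mathbb R^{S'}$ be polytopes, let $q\in Q$, and let $m\ge1$ be an integer. Let $\rho:S'\to S$ be onto, and let $d\in\mathbb R^{S'}$ have minimum $0$ on each set $\rho^{-1}(s)$. Put $\Lambda(p)=p\circ\rho+d$. Suppose*

$$\Lambda(q)\in\Phi(P)\qquad\text{and}\qquad\Lambda\big(q+m(Q-q)\big)\subseteq P.$$

*Then $\Lambda(q+m(q'-q))$ is an optimal point of $P$ for every $q'\in\Phi(Q)$.*

*Proof.* We build a game. The opponent secretly chooses $s\in S$. Player 1 then chooses either a vertex $p$ of $P$ or the action Go. After Go, chance draws $k$ uniformly from $\{0,\dots,m\}$ and shows it to player 1.

- If $k\ge1$, play enters a subtree $T_k$. Player 1 chooses a vertex $q_k$ of $Q$ and receives $(m+1)(q_k(s)-q(s))$.
- If $k=0$, or if player 1 chose a vertex $p$, the opponent chooses $s'\in\rho^{-1}(s)$ knowing only $s$. The payoff is $(m+1)(q(s)+d(s'))$ in the first case and $p(s')$ in the second.

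Up to duplicated coordinates, Go with choices $q_1,\dots,q_m$ has payoff vector

$$\Lambda\Big(q+\sum_{k=1}^m(q_k-q)\Big)\in P.$$

The same formula holds for mixtures $q_k\in Q$. So the game has payoff polytope $P$, again up to duplication.

Let $\sigma$ play Go and use a mixture equal to $q$ in every subtree. Its vector is $\Lambda(q)$, so $\Phi$ selects it. In the path game for $T_k$, only the opponent's first move is relevant. At her second move, $\beta$ chooses $s'$ with $d(s')=0$. The other subtrees contribute zero, so a mixture $q_k$ earns $q_k(s)$. Each path game therefore has payoff polytope $Q$. Choose $q'$ in all of them and apply safety. □

Now take a rational game with payoff polytope $Q\subseteq\mathbb R^S$ and proper payoff vector $q$. The procedure of the second appendix, applied to $Q$, shows that $q$ is rational. Let $t_1<\dots<t_n$ be the distinct coordinates of $q$, and put $S_l=\{s:q(s)\le t_l\}$.

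*Step 1: weights.* Maximize $\sum_{s\in S_l}(p(s)-q(s))$ over $p\in Q$, subject to $p\ge q$ on $S_l$. The maximum is $0$, because $q$ cannot be improved at level $t_l$. Linear programming duality gives rational multipliers $\mu_s\ge0$ with $\sum_{s\in S_l}(1+\mu_s)(p(s)-q(s))\le0$ on all of $Q$. Clearing denominators, we obtain positive integers $\lambda_{l,s}$ such that

$$\sum_{s\in S_l}\lambda_{l,s}\,(p(s)-q(s))\le0\quad\text{for all }p\in Q. \tag{9}$$

Let $S'$ consist of $n$ disjoint blocks, where block $l$ contains $\lambda_{l,s}$ copies of each $s\in S_l$. Let $\rho$ send each copy to its original. Give a copy of $s$ in block $l$ the offset $d=t_l-q(s)$. The offsets are nonnegative, and every $s$ has a copy with offset zero. The point $c=\Lambda(q)$ equals $t_l$ throughout block $l$.

*Step 2: a symmetric polytope.* Let $P_\infty\subseteq\mathbb R^{S'}$ consist of the vectors whose average on block $l$ is at most $t_l$, for every $l$. Put

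$$P_M=P_\infty\cap[-M,M]^{S'},\qquad O=\{p\in P_\infty:p\ge t_1\text{ in every coordinate}\}.$$

The set $O$ is bounded and contains $c$. Consider only $M$ so large that $O\subseteq(-M,M)^{S'}$. The constraint on the first block shows that the optimal points of $P_M$ are exactly $O$. We claim that $\Phi(P_M)=\{c\}$.

Fix $m$ and take $o\in\Phi(P_{(2m+1)M})$. Then $o\in O\subseteq P_M$. By admissibility its block averages are exactly the $t_l$, since otherwise a coordinate could be raised. It follows that

$$o+m(P_M-o)\subseteq P_{(2m+1)M}.$$

Apply Lemma 4 to these two polytopes at the point $o$, with the identity map and zero offsets. For any $p,p'\in\Phi(P_M)$, both $o+m(p-o)$ and $o+m(p'-o)$ lie in $O$. So $m\|p-p'\|$ is at most the diameter of $O$. Since $m$ is arbitrary, $p=p'$.

Permuting coordinates within a block preserves $P_M$. By invariance, the single point of $\Phi(P_M)$ is therefore constant on each block. Admissibility forces it to be $c$.

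*Step 3: the original game.* Take $q'\in\Phi(Q)$ and any $m\ge1$. By (9), $\Lambda(q+m(Q-q))$ lies in $P_\infty$, and hence in $P_M$ for large $M$. By Step 2, $\Lambda(q)\in\Phi(P_M)$. Lemma 4 now puts $\Lambda(q+m(q'-q))$ in $O$. Reading off a copy of $s$ with offset zero, we get

$$q(s)+m\,(q'(s)-q(s))\ge t_1\quad\text{for all }s\text{ and }m.$$

Hence $q'\ge q$. Since $q$ is undominated, $q'=q$. Thus $\Phi(Q)=\{q\}$, and by invariance $\Phi$ selects exactly the proper strategies. □

## Appendix Four: Proof for Other Refinements

A profile is extensive-form perfect (Selten 1975) or quasi-perfect (van Damme 1984) if it is a limit of fully mixed behavior profiles against each of which its actions are optimal at their information sets. The acting player's own later moves follow the perturbed profile in the first definition and the limit profile in the second. Both notions imply sequential equilibrium (Kreps and Wilson 1982). Quasi-perfection also implies normal-form perfection (van Damme 1984). In a normal-form perfect equilibrium, each strategy is a best response to some fully mixed opposing strategy.

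We reduce from the NP-complete problem of deciding whether a graph $(W,E)$ has a cut with at least $K\ge1$ edges (Garey, Johnson, and Stockmeyer 1976). For each edge $e$, let $\chi(e,j)$ be $1$ at one endpoint $j$ and $-1$ at the other. For $a\in[-1,1]^E$ and $y\in[-1,1]^W$, put

$$B(a,y)=\frac1{2|E|}\sum_{e\in E}\sum_{j\in e}\chi(e,j)\,a_e\,y_j,\qquad\theta=\frac{K-1/2}{|E|}.$$

For $y\in\{\pm1\}^W$, the maximum of $B(\cdot,y)$ is the fraction of edges cut by $y$.

**The game.** Chance privately tells player 1 a color, red or blue, with equal probability. The opponent secretly chooses Out or In. In the *test* used below, chance draws an edge $e$ and an endpoint $j$ uniformly. The opponent is shown only $j$ and picks a sign $y_j$. Player 1 is shown only $e$ and picks a sign $a_e$.

- **Red, Out.** The opponent either quits, for payoff $0$, or names an edge $e$ and a sign $\alpha$. In the latter case, player 1 is shown only $e$, picks a sign $a_e$, and receives $2+a_e\alpha$.
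- **Blue, Out.** The payoff is $0$.
- **Red, In.** The test is played, with payoff $3-\chi(e,j)a_ey_j$.
- **Blue, In.** Player 1 chooses Stay, for payoff $3+\theta$, or Enter. After Enter, the test is played, with payoff $3+\chi(e,j)a_ey_j$.

Player 1 has one information set for each pair of a color and an edge, and a singleton for Stay or Enter. The opponent has one for her first move, one at (red, Out), and one for each vertex she can be shown.

The subtree has roots (red, Out), (red, In) and (blue, In, Enter). The surviving choices are Out and Enter.

**A large cut gives an equilibrium of all four kinds.** Let $y^*\in\{\pm1\}^W$ cut at least $K$ edges, and let $a^*\in\{\pm1\}^E$ maximize $B(\cdot,y^*)$. The opponent plays Out, quits, and uses $y^*$. Player 1 plays Enter and uses $a^*$ with both colors.

Perturb this profile as follows. The opponent plays In with probability $\epsilon^3$. For each $e$, she names $(e,a_e^*)$ with probability $\epsilon$ and $(e,-a_e^*)$ with probability $\epsilon^2$. Her mean signs are $(1-\epsilon)y^*$. Player 1 enters with probability $1-\epsilon$. His mean signs are $(1-\epsilon)a^*$ when blue and $(1-\epsilon)^2a^*$ when red.

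For small $\epsilon>0$, every prescribed action is optimal under either convention about later moves:

- Out and quitting give payoffs tending to $0$, while their alternatives give at least $1$.
- At the opponent's vertex information sets she is indifferent. The part of the payoff after In that depends on $y$ is
$$\tfrac12\Big[-B\big((1-\epsilon)^2a^*,y\big)+(1-\epsilon)B\big((1-\epsilon)a^*,y\big)\Big]=0.$$
- At (red, $e$), the conditional probability that she named $(e,a_e^*)$ tends to $1$. So $a^*_e$ is strictly best.
- At (blue, $e$), the sign $a^*_e$ is best because $a^*$ maximizes $B(\cdot,(1-\epsilon)y^*)$.
- Enter is strictly best because $B(a^*,y^*)>\theta$.

The profile is thus extensive-form perfect and quasi-perfect, and hence of all four kinds. Its stored values do not depend on the cut. They are $v=w=0$ at the entry Out, $v=w=3$ at the entry In, and $0$ at each entry of player 1.

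**Any completion of these kinds gives a large cut.** Let $a$ be player 1's mean signs when blue in the completion. If the completion is sequential, Enter is optimal at its singleton information set. So $B(a,y)\ge\theta$, where $y$ is the vector of the opponent's mean signs. This also covers quasi-perfect and extensive-form perfect completions. If the completion is normal-form perfect, player 1 best-responds to a fully mixed strategy. That strategy reaches the singleton, so the same inequality holds for its mean signs after In.

Choose $y'\in\{\pm1\}^W$ maximizing the linear function $B(a,\cdot)$, coordinate by coordinate. Then $B(a,y')\ge\theta$. So $y'$ cuts at least $K-1/2$ edges, and hence at least $K$.

Given a polynomial-time recovery algorithm, run it on this game with the stored values above, once for each possible advice string, stopping each run at the time bound. Compute $y'$ from each output and count the edges it cuts. A cut of size at least $K$ is found exactly when one exists, so $\mathrm P=\mathrm{NP}$. □
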